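# WHEN SIMULATED ANNEALING IS AN ADDITIVE APPROXIMATION SCHEME ON INTEGER PACKING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ integer variables, each taking $a$ values, is minimized under packing constraints. The function and the constraints are local with respect to a graph. One variable can change the function by at most 1, and shares constraints with boundedly many others. We prove that annealing attains every additive accuracy $\delta d$ in time polynomial in $d$ and $a$ on a class of graphs if and only if the class is hyperfinite. On such a class, a fixed temperature and a number of steps linear in $d$ suffice, even when the chain mixes slowly. On any other class, no cooling schedule fixed in advance succeeds. For graphs of bounded degree and $a\ge 4d$, the worst-case time at fixed temperature is determined up to constant factors in the exponent and in $\delta$. On large $p$-dimensional grids it is $d\,a^{\Theta(\delta^{-p})}$ for small $\delta$ and every $a\ge2$.

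**Key words.** Markov chains, annealing, integer optimization, hyperfinite graphs, pathwidth

**AMS subject classifications.** 60J20, 68W25, 90C10, 90C59

## 1. Introduction.

We study how many steps annealing needs to come within a given distance of the minimum of a nonlinear function on a set of nonnegative integer points.

The classical theory [13], [16] describes convergence to the exact minimum as the temperature tends to zero. Dinwoodie [9] asked instead for an explicit number of steps that guarantees a given accuracy and reliability. His bounds go through the spectral gap and are exponential in the dimension. He observed that they improve greatly when the problem splits exactly into independent blocks, and he asked for better bounds and for nonreversible versions.

We show that an approximate splitting is enough, that the algorithm need not know the splitting, and that this is the only structure on which annealing always works. The spectral gap cannot give such a result. For the Ising model on a square of $d$ sites at low temperature, the gap is exponentially small in $\sqrt d$ [26].

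Approximation guarantees for annealing are known for particular problems, such as matchings [25] and spanning trees [10]. For independent sets, [7] studies trees and proves lower bounds on specially constructed graphs, allowing more general schedules than we do. The idea that a slowly mixing chain still becomes locally equilibrated goes back to Holley [15] and is applied to optimization in [21]. Annealing as a sampler is studied in [14].

Approximation schemes on graphs with small separators are known for other algorithms: decomposition [20], [24], exact optimization of random blocks [18], and local search with large exchanges [6], [22]. Our upper bounds combine the exchange argument of [6] and [22] with path methods from [3] and [8]. We know of no earlier characterization of the graphs on which annealing itself succeeds, and no earlier matching bounds on its time as a function of accuracy.

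The following notation is used throughout. Let $G$ be a graph on $V=\{1,\dots,d\}$, and let $d\ge2$, $a\ge2$, and $0<\delta\le1$. An *objective on $G$* is a function $f:\{0,\dots,a-1\}^d\to\mathbf R$ with two properties:

- it is a sum of terms, each depending only on the variables in one clique of $G$;
- an arbitrary change of one coordinate changes it by at most 1.

No convexity is assumed. A *program on $G$* asks for the minimum $f_{\min}=f(\mathbf x_*)$ of such a function over
$$S=\{\mathbf x\in\{0,\dots,a-1\}^d:\ A\mathbf x\le\mathbf b,\ A'\mathbf x\le\mathbf b'\},$$
where all entries of $A,A',\mathbf b,\mathbf b'$ are nonnegative. The rows of $A$ are the *local* constraints, and each is supported on a clique of $G$. The $r\ge0$ rows of $A'$ are the *linking* constraints, and their supports are arbitrary. Let $D\ge1$ bound the number of other variables with which any variable shares a local constraint. A point of $S$ is *$\delta$-optimal* if $f\le f_{\min}+\delta d$ there.

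Given an ordering $v_1,v_2,\dots$ of the vertices of a graph, put $U_j=\{v_1,\dots,v_j\}$, and let $F_j$ be the set of vertices outside $U_j$ with a neighbor in $U_j$. The minimum over orderings of $\max_j|F_j|$ is the *pathwidth* [5]. For $\eta>0$, define two positive integers:

- $k_G(\eta)$ is the least $k$ such that deleting at most $\eta d$ vertices can leave components of at most $k$ vertices;
- $w_G(\eta)$ is the least $w$ such that deleting at most $\eta d$ vertices can leave pathwidth less than $w$.

A class of graphs is *hyperfinite* (cf. [11]) if $k_G(\eta)$ is bounded on it for each $\eta$. Grids of a fixed dimension are hyperfinite, and so are planar graphs and graphs excluding a fixed minor [1], [20]. Expanders are not.

The main result is Theorem 4.1. For fixed $D$ and $r$, annealing finds $\delta$-optimal points in time polynomial in $d$ and $a$, for every $\delta$, exactly on the hyperfinite classes. The explicit step counts are in Theorems 3.1 and 3.2. Theorem 4.2 shows that for bounded degree, $r=0$, and $a\ge4d$, the worst-case time at fixed temperature is $a$ raised to a power of order $w_G(\delta)/\delta$, up to constant factors in $\delta$. Theorem 4.3 treats grids for all $a$.

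## 2. The algorithm.

Let $\mu(\mathbf x)$ be proportional to $e^{-\beta f(\mathbf x)}$ on $S$. The Metropolis kernel $K_\beta$ proposes one of the $2d$ points $\mathbf y=\mathbf x\pm\mathbf e_i$ uniformly. It accepts with probability $\min\{1,\mu(\mathbf y)/\mu(\mathbf x)\}$ if $\mathbf y\in S$, and rejects otherwise. For integer data with slack variables added, these are the Gröbner basis moves of [9, section 3]. As in [9], the chain $X_t$ applies the kernel at the times of a Poisson process of rate 1, so $n$ is the expected number of steps by time $n$.

Call $e=\{\mathbf x,\mathbf x+\mathbf e_i\}\subset S$ an *edge* of $S$. For an edge $e=\{\mathbf x,\mathbf y\}$ and $g:S\to\mathbf R$, put
$$Q(e)=\min\{\mu(\mathbf x),\mu(\mathbf y)\},\qquad g(e)^2=(g(\mathbf x)-g(\mathbf y))^2,\qquad \mathcal D(g)=\sum_eQ(e)g(e)^2 .$$
Norms are those of $L^2(\mu)$. Sections 2 and 3 use only two properties of $K=K_\beta$:
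$$\mu K=\mu,\qquad \mu(\mathbf x)K(\mathbf x,\mathbf y)+\mu(\mathbf y)K(\mathbf y,\mathbf x)\ge \frac{Q(e)}{2d}\quad\text{for every edge }e=\{\mathbf x,\mathbf y\}.\tag{2.1}$$
The upper bounds therefore hold for every kernel satisfying (2.1), reversible or not.

The first lemma is a standard estimate. It replaces the spectral gap by the first Dirichlet eigenvalue of the set of poor points.

LEMMA 2.1. *Suppose that $\mathcal D(g)\ge4d\lambda\|g\|^2$ for every $g$ that vanishes on $\{f\le\ell\}$. Then for all $\mathbf x\in S$ and $n,u\ge0$,*
$$P_{\mathbf x}\{f(X_n)>\ell+u\}\le (ae^\beta)^{d/2}e^{-\lambda n}+a^de^{-\beta u}.$$

*Proof.* Let $T$ be the hitting time of $\{f\le\ell\}$. The function $g_t(\mathbf x)=P_{\mathbf x}\{T>t\}$ vanishes on that set. By (2.1),
$$\frac{d}{dt}\|g_t\|^2=-2\langle g_t,(I-K)g_t\rangle=-\sum_{\mathbf x,\mathbf y}\mu(\mathbf x)K(\mathbf x,\mathbf y)(g_t(\mathbf x)-g_t(\mathbf y))^2\le-2\lambda\|g_t\|^2 .$$
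Hence $\mu(\mathbf x)g_n(\mathbf x)^2\le e^{-2\lambda n}$. Since $\mu(\mathbf x)\ge(ae^\beta)^{-d}$, the first term bounds $P_{\mathbf x}\{T>n\}$.

Stationarity gives $P_{\mathbf y}\{X_t=\mathbf z\}\le\mu(\mathbf z)/\mu(\mathbf y)$. So $P_{\mathbf y}\{f(X_t)>\ell+u\}\le a^de^{-\beta u}$ for all $t$ whenever $f(\mathbf y)\le\ell$. The strong Markov property at $T$ finishes the proof. □

We use paths in the usual way [8]. Suppose each $\mathbf x$ in some subset of $S$ is joined to a point $R\mathbf x$ by a simple path of at most $l$ edges on which $f\le f(\mathbf x)+u$. Suppose also that no edge lies on more than $\kappa$ of these paths. Then the Cauchy–Schwarz inequality gives
$$\sum_{\mathbf x}\mu(\mathbf x)(g(\mathbf x)-g(R\mathbf x))^2\le l\kappa e^{\beta u}\sum_{e\text{ used}}Q(e)g(e)^2 .\tag{2.2}$$

A *division* of a program is a partition of $V$ into a set $Z$ and nonempty *blocks* $B$, with no edge of $G$ between different blocks. Let $B^+\subset Z$ consist of the variables outside $B$ that share a local constraint with a variable in $B$, and put $\bar B=B\cup B^+$. Each variable lies in at most $D$ of the sets $\bar B$. For $k,w\ge1$, the division has *size* $k$, *width* $w$, and *loss* $\sigma$ if
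$$|\bar B|\le k\ \text{ and }\ |B^+|+\operatorname{pathwidth}(G[B])<w\ \text{ for all }B,\qquad \sigma=|Z|+\sum_B|B^+| .$$
Divisions appear only in the analysis.

For $\mathbf x\in S$ and a set $J$ of blocks, let $\mathbf x^J$ equal $\mathbf x_*$ on the blocks of $J$ and $\mathbf x$ elsewhere. Write $\mathbf x^B$ when $J=\{B\}$. No term of $f$ meets two blocks. If $J$ contains all blocks, then $\mathbf x^J$ differs from $\mathbf x_*$ only on $Z$. Therefore
$$f(\mathbf x)-f(\mathbf x^J)=\sum_{B\in J}\big(f(\mathbf x)-f(\mathbf x^B)\big),\qquad \sum_{B}\big(f(\mathbf x)-f(\mathbf x^B)\big)\ge f(\mathbf x)-f_{\min}-|Z| .\tag{2.3}$$

The point $\mathbf x^J$ satisfies the local constraints once its coordinates in $\bigcup_{B\in J}B^+$ are set to zero. Indeed, the resulting point is at most $\mathbf x_*$ on the support of a local constraint that meets a block of $J$, and at most $\mathbf x$ on the support of any other.

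LEMMA 2.2. *Let $r=0$, and fix a division of size $k$, width $w$, and loss $\sigma$. For each block there is a map $R_B:S\to S$ such that*
$$\sum_B\big(f(\mathbf x)-f(R_B\mathbf x)\big)\ge f(\mathbf x)-f_{\min}-\sigma .\tag{2.4}$$
*Moreover, $\mathbf x$ is joined to $R_B\mathbf x$ by a simple path of at most $2ak$ edges that changes only coordinates in $\bar B$ and on which $f\le f(\mathbf x)+3w$.*

*Proof.* Let $\mathbf x'$ be $\mathbf x$ with the coordinates in $B^+$ set to zero. Let $\mathbf y=R_B\mathbf x$ minimize $f$ among the points of $S$ that agree with $\mathbf x'$ outside $B$. One such point is $\mathbf x^B$ with $B^+$ set to zero. So $f(\mathbf y)\le f(\mathbf x^B)+|B^+|$, and (2.4) follows from (2.3).

Order $B$ so as to attain its pathwidth. Form $U_j$ and $F_j$ in $G[B]$, and put $W_j=B\setminus(U_j\cup F_j)$. Define two points, both equal to $\mathbf x'$ outside $B$ and to zero on $F_j$:

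- $\mathbf u_j$ equals $\mathbf y$ on $U_j$ and $\mathbf x'$ on $W_j$;
- $\tilde{\mathbf u}_j$ equals $\mathbf x'$ on $U_j$ and $\mathbf y$ on $W_j$.

No clique meets both $U_j$ and $W_j$. On the support of any constraint, each of the two points is thus at most $\mathbf x'$ or at most $\mathbf y$, so both lie in $S$. For the same reason, $f(\mathbf u_j)+f(\tilde{\mathbf u}_j)=f(\mathbf x'')+f(\mathbf y'')$, where $\mathbf x''$ and $\mathbf y''$ are $\mathbf x'$ and $\mathbf y$ with $F_j$ set to zero. The choice of $\mathbf y$ gives $f(\tilde{\mathbf u}_j)\ge f(\mathbf y)$. Hence
$$f(\mathbf u_j)\le f(\mathbf x')+2|F_j|\le f(\mathbf x)+|B^+|+2|F_j| .$$

The path first lowers the coordinates in $B^+$ to reach $\mathbf u_0=\mathbf x'$. Since $F_{j-1}\subset F_j\cup\{v_j\}$, it can pass from $\mathbf u_{j-1}$ to $\mathbf u_j$ by lowering the coordinates in $F_j\cup\{v_j\}$ to zero and then raising coordinate $v_j$. Each point on this segment is at most $\mathbf u_{j-1}$ or at most $\mathbf u_j$, so it lies in $S$. It also differs from $\mathbf u_j$ in at most $|F_j|+1$ coordinates, so $f\le f(\mathbf x)+3w$ there.

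The path ends at $\mathbf y$. Each coordinate is lowered in at most one run and raised in at most one run, so there are at most $2ak$ edges. Erasing loops makes the path simple. □

PROPOSITION 2.1. *In the setting of Lemma 2.2, suppose $\sigma\le d/2$ and $\beta>0$. Put $\tau=d\log a/\beta$ and $M=4Dk^2a^{k+1}e^{3\beta w}$. Then for all $g$,*
$$\sum_{\mathbf x}\mu(\mathbf x)g(\mathbf x)^2\big(f(\mathbf x)-f_{\min}-\sigma-3\tau\big)\le M\,\mathcal D(g).$$

*Proof.* Fix a block and put
$$\theta_B(\mathbf x)=\max\{0,\ f(\mathbf x)-f(R_B\mathbf x)-|\bar B|\log a/\beta\}\le k .$$
When $\theta_B(\mathbf x)>0$ we have $\mu(\mathbf x)=\mu(R_B\mathbf x)a^{-|\bar B|}e^{-\beta\theta_B(\mathbf x)}$. Also, $\theta e^{-\beta\theta}\le1/(2\beta)$ for $\theta\ge0$, and each point has at most $a^{|\bar B|}$ preimages under $R_B$. Therefore
$$\sum_{\mathbf x}\mu(\mathbf x)\theta_B(\mathbf x)g(R_B\mathbf x)^2\le\frac{\|g\|^2}{2\beta}.$$

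An edge on the path from $\mathbf x$ determines $\mathbf x$ outside $\bar B$. So (2.2) applies with $l=2ak$, $\kappa=a^k$, and $u=3w$. Using $g(\mathbf x)^2\le2g(R_B\mathbf x)^2+2(g(\mathbf x)-g(R_B\mathbf x))^2$, we obtain
$$\sum_{\mathbf x}\mu(\mathbf x)\theta_B(\mathbf x)g(\mathbf x)^2\le\frac{\|g\|^2}{\beta}+4k^2a^{k+1}e^{3\beta w}\,\mathcal D_B(g),$$
where $\mathcal D_B$ is the part of $\mathcal D$ from edges in the directions of $\bar B$.

Now sum over the blocks. We have $\sum_B\mathcal D_B\le D\,\mathcal D$. There are at most $d$ blocks, and $d/\beta\le3\tau/2$. Finally, $\sum_B|\bar B|\le3d/2$, so (2.4) gives $\sum_B\theta_B\ge f-f_{\min}-\sigma-3\tau/2$. □

## 3. Application to simulated annealing.

THEOREM 3.1. *Consider a program with $r=0$ that has a division of size $k$, width $w$, and loss at most $\delta d/2$. Let $\beta=12\log a/\delta$. Then from every starting point, $X_n$ is $\delta$-optimal with probability at least $1-2a^{-d}$, for each*
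$$n\ge D\,d\,a^{3k+51w/\delta}.$$

*Remark.* The proof uses $a$ only as an upper bound on the number of values of a variable. Any reliability $\varepsilon$ is obtained by increasing $a$ in these formulas until $2a^{-d}\le\varepsilon$.

*Proof.* Here $\tau=\delta d/12$. Put $\ell=f_{\min}+\sigma+4\tau$. If $g$ vanishes on $\{f\le\ell\}$, Proposition 2.1 gives $\tau\|g\|^2\le M\mathcal D(g)$. So Lemma 2.1 applies with $\lambda=\delta/(48M)$.

Take $u=2\tau$. Then $\ell+u\le f_{\min}+\delta d$ and $a^de^{-\beta u}=a^{-d}$. The other term in Lemma 2.1 is at most $a^{-d}$ once $\lambda n\ge8d\log a/\delta$, that is, once
$$n\ge1536\,Dd\,k^2\delta^{-2}(\log a)\,a^{k+1+36w/\delta}.$$
The stated bound implies this one, because $1536\le a^{11}$, $k^2\le a^{2k}$, $\delta^{-2}\le a^{2/\delta}$, $\log a\le a$, and $w/\delta\ge1/\delta\ge1$. □

EXAMPLE 3.1 (planar programs). *For planar $G$ and $r=0$, the conclusion of Theorem 3.1 holds for $n\ge Dd\,a^{C/\delta^2}$, with $C$ an absolute constant.*

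By Frederickson's theorem [12], for any $k_0$ the vertices of a planar graph split into a set $Z$ and mutually nonadjacent blocks of at most $k_0$ vertices. Each block has $O(\sqrt{k_0})$ neighbors, and $|Z|$ plus the sum of these numbers of neighbors is $O(d/\sqrt{k_0})$. A planar graph on $k_0$ vertices has pathwidth $O(\sqrt{k_0})$ [5]. Now take $k_0$ to be a large multiple of $\delta^{-2}$.

For instance, let $a=2$ and $f=-\sum x_v$, with the constraints $x_u+x_v\le1$ on the edges of $G$. A planar graph has an independent set of size $d/4$. So the Metropolis chain finds an independent set of at least $1-4\delta$ times the maximum size in $2^{C/\delta^2}d^2$ steps, with no assumption on degrees.

Linking constraints can forbid every improvement of a single block. The next lemma shows that a bounded number of coordinates can still be improved together, whatever the coefficients are. It rounds through vertices of a polytope, as in [2].

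LEMMA 3.1. *Consider a program that has a division of size $k$ and loss $\sigma\le\delta d/4$. There is a number $L$ with $1\le L\le192(r+2)k/\delta$ and the following property. If $\mathbf x\in S$ and $f(\mathbf x)>f_{\min}+3\delta d/4$, then some $R\mathbf x\in S$ differs from $\mathbf x$ in at most $L$ coordinates and has $f(R\mathbf x)\le f(\mathbf x)-\delta L/24$.*

*Proof.* Write $\mathbf x_Y$ for $\mathbf x$ with the coordinates outside $Y$ set to zero. We use two operations.

- *Replacing* a block $B$ copies $\mathbf x_*$ onto $B$ and sets $B^+$ to zero. It has load $A'((\mathbf x_*)_B-\mathbf x_B)$, value $f(\mathbf x)-f(\mathbf x^B)-|B^+|$, and size $|\bar B|$.
- *Emptying* a set $Y$, which is a block or one vertex of $Z$, sets $Y$ to zero. It has load $-A'\mathbf x_Y$, value $-|Y|$, and size $|Y|$.

A *plan* is a set of operations on distinct blocks or vertices whose total load is at most $\mathbf b'-A'\mathbf x$. By (2.3) and the observation following it, carrying out a plan gives a point of $S$. It lowers $f$ by at least the total value, and the number of coordinates changed is at most the total size.

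Replacing all blocks and emptying all vertices of $Z$ is a plan. Its size is at most $2d$. Its value is at least $f(\mathbf x)-f_{\min}-2\sigma\ge\delta d/4$.

Any plan can be halved, as follows. Consider the weightings of its operations by numbers in $[0,1]$ that give exactly half its load, half its value, and half its size. They form a nonempty polytope, cut from a cube by $r+2$ equations. At a vertex, at most $r+2$ weights are fractional. Keep the operations of weight 1, discard those of weight 0, and change each fractional one into the emptying of its block or vertex.

The load of this emptying is at most the weighted load it replaces. The new total load is therefore at most half the old one. Since $\mathbf b'-A'\mathbf x\ge0$, the result is again a plan. With $c=(r+2)k$, the new value is at least half the old value minus $2c$, and the new size is at most half the old size plus $c$.

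After $j$ halvings, with $s=2^{-j}d$, the value is at least $\delta s/4-4c$ and the size is at most $2s+2c$. If $\delta d\ge32c$, choose $j$ with $32c\le\delta s<64c$. Otherwise keep the first plan and put $s=d$. In both cases the value is at least $\delta s/8$ and the size is at most $3s$. Take $L=3s$. □

THEOREM 3.2. *Consider a program with $r$ linking constraints that has a division of size $k$ and loss at most $\delta d/4$. Let $\beta=48\log(ad)/\delta$. Then from every starting point, $X_n$ is $\delta$-optimal with probability at least $1-2a^{-d}$, for each $n\ge(ad)^{C(r+1)k/\delta^2}$. Here $C$ is an absolute constant.*

*Proof.* Let $\ell=f_{\min}+3\delta d/4$. Join each $\mathbf x$ with $f(\mathbf x)>\ell$ to $R\mathbf x$ by descending to $\min\{\mathbf x,R\mathbf x\}$ and then ascending, as in [9]. This path has at most $aL$ edges and changes at most $L$ coordinates. At most $(ad)^L$ points differ from a given point in $L$ or fewer coordinates. By Lemma 3.1, $\mu(\mathbf x)\le(ad)^{-2L}\mu(R\mathbf x)$.

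For $g$ vanishing on $\{f\le\ell\}$, these facts and (2.2) give
$$\|g\|^2\le2(ad)^{-L}\|g\|^2+2aL(ad)^Le^{\beta L}\mathcal D(g).$$
Since $2(ad)^{-L}\le1/2$, Lemma 2.1 applies with $1/\lambda=16adL(ad)^Le^{\beta L}$. With $u=\delta d/4$, both terms in that lemma are at most $a^{-d}$ once $n\ge\beta d/\lambda$. The bound on $L$ gives the stated form. □

EXAMPLE 3.2 (knapsack). *Consider the knapsack problem of [9, Example 3.2], with capacity $W$ and arbitrary increasing utilities, scaled so that no object can contribute more than 1.*

Here $a=W+1$, $r=1$, and $G$ has no edges. Extend each utility as a constant beyond its feasible range, and take singleton blocks. Theorem 3.2 gives accuracy $\delta d$ in $(dW)^{O(1/\delta^2)}$ steps. This is polynomial in both $d$ and $W$, whereas the estimate in [9] contains $W^{3d}$. The guarantee is additive, so it is informative when the optimum is of order $d$.

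## 4. Lower bounds.

All the examples in this section have $S=\{0,\dots,a-1\}^d$. A *cooling schedule* is a sequence $0\le\beta_1\le\beta_2\le\cdots$, fixed in advance but allowed to depend on $f$. The chain uses $K_{\beta_j}$ during the $j$th unit of time.

Let $H$ be a spanning subgraph of $G$ with degrees at most $\Delta$, where $\Delta\ge1$. Let $\partial U$ be the number of edges of $H$ with exactly one end in $U$, and put $U(\mathbf x)=\{v:x_v=a-1\}$.

Our objective is an Ising ferromagnet in an external field, the usual model of metastability [23]. The field is fitted to the graph by linear programming duality. The rounding in the next proof is that of [19].

LEMMA 4.1. *Let $\mathcal F$ be a family of subsets of $V$ containing all singletons. Suppose that every partition of $V$ into subsets of members of $\mathcal F$ cuts more than $4\Delta\delta d$ edges of $H$. Then there is an objective $f$ on $G$ such that $f_{\min}<-\delta d$, $f(\mathbf x)=0$ when $U(\mathbf x)=\emptyset$, and*
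$$f(\mathbf x)\ge\frac{\partial U(\mathbf x)}{4\Delta}\qquad\text{when }U(\mathbf x)\in\mathcal F .$$

*Proof.* Let numbers $y_U\ge0$, for $U\in\mathcal F$, satisfy $\sum_{U\ni v}y_U\ge1$ for all $v$. Draw sets independently with probabilities proportional to $y_U$, and assign each vertex to the first set that contains it. An edge is cut exactly when the first set meeting it contains only one of its ends. This has probability at most the sum of $y_U$ over the sets containing exactly one end. The expected number of cut edges is thus at most $\sum y_U\,\partial U$, and so $\sum y_U\,\partial U>4\Delta\delta d$.

By duality there are $h_v\ge0$ such that $h(U)=\sum_{v\in U}h_v$ satisfies $h(U)\le\partial U$ on $\mathcal F$ and $h(V)>4\Delta\delta d$. In particular $h_v\le\Delta$. Put
$$f(\mathbf x)=\frac{2\,\partial U(\mathbf x)-h(U(\mathbf x))}{4\Delta}.$$
This is a sum of vertex and edge terms, and one coordinate changes it by at most $3/4$. Its value at $U(\mathbf x)=V$ is less than $-\delta d$. The other two properties are immediate. □

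A cooling chain has no stationary distribution to compare with. The next lemma bounds the total effect of all the temperature changes by a telescoping sum. Put $\rho_\beta(\mathbf x)=a^{-d}e^{-\beta f(\mathbf x)}$.

LEMMA 4.2. *Let $\Omega$ and $\Gamma$ be disjoint subsets of $S$ on which $f\ge0$. Suppose that changing one coordinate of a point of $\Omega$ gives a point of $\Omega\cup\Gamma$. Suppose also that every $\mathbf x$ with $U(\mathbf x)=\emptyset$ lies in $\Omega$ and has $f(\mathbf x)=0$. Then for any cooling schedule and a uniform starting point,*
$$P\{X_t\notin\Omega\text{ for some }t\le n\}\le d/a+n\rho_{\beta_1}(\Gamma).$$

*Proof.* Condition on the Poisson process. Say there are $N$ steps, with inverse temperatures $\alpha_1\le\dots\le\alpha_N$, all at least $\beta_1$, and put $\alpha_0=0$. Let $\nu_j$ be the law of the state after $j$ steps, restricted to the event that the chain has been in $\Omega$ throughout. Let $p_j$ be the probability that it starts in $\Omega$ and first leaves at step $j$. Let $m_j$ be the total mass of $(\nu_j-\rho_{\alpha_j})^+$, so $m_0=0$.

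On $\Omega$ the measure $\rho_\alpha$ is nonincreasing in $\alpha$. So $\xi=(\nu_{j-1}-\rho_{\alpha_j})^+$ has mass at most $m_{j-1}+\rho_{\alpha_{j-1}}(\Omega)-\rho_{\alpha_j}(\Omega)$. Since $\rho_{\alpha_j}$ is invariant under $K_{\alpha_j}$,
$$\nu_{j-1}K_{\alpha_j}\le\rho_{\alpha_j}+\xi K_{\alpha_j}.$$
The left side equals $\nu_j$ on $\Omega$ and has mass $p_j$ on $\Gamma$. Hence
$$m_j+p_j\le\rho_{\beta_1}(\Gamma)+m_{j-1}+\rho_{\alpha_{j-1}}(\Omega)-\rho_{\alpha_j}(\Omega).$$

Sum over $j$, and add the probability $1-\rho_0(\Omega)$ of starting outside $\Omega$. The total probability is at most $N\rho_{\beta_1}(\Gamma)+1-\rho_{\alpha_N}(\Omega)$. Finally, $\rho_{\alpha_N}(\Omega)\ge(1-1/a)^d\ge1-d/a$, and $EN=n$. □

PROPOSITION 4.1. *Let $k\ge1$ be an integer. Suppose that every partition of $V$ into sets of at most $k$ vertices cuts more than $4\Delta\delta d$ edges of $H$. Then there is an objective on $G$ for which, under any cooling schedule and from a uniform starting point, the probability of visiting a $\delta$-optimal point by time $n$ is at most $d/a+n(d/a)^k$.*

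*Proof.* Apply Lemma 4.1 to the family of sets with at most $k$ vertices. Then apply Lemma 4.2 with $\Omega=\{|U(\mathbf x)|<k\}$ and $\Gamma=\{|U(\mathbf x)|=k\}$. No point of $\Omega$ is $\delta$-optimal, and $\rho_{\beta_1}(\Gamma)\le\binom dka^{-k}$. □

THEOREM 4.1. *For any class $\mathcal G$ of graphs, the following are equivalent.*

(a) *$\mathcal G$ is hyperfinite.*

(b) *For all $\delta$, $D$, and $r$ there is a constant $C$ with the following property. For every program with these parameters on a graph of $\mathcal G$, and every starting point, $X_n$ is $\delta$-optimal with probability at least $1-2a^{-d}$. This holds for $n\ge d\,a^C$ at the temperature of Theorem 3.1 if $r=0$, and for $n\ge(ad)^C$ at the temperature of Theorem 3.2 otherwise.*

(c) *For every $\delta$ there is a constant $C>0$ with the following property. For every $a$ and every unconstrained objective on a graph of $\mathcal G$, some cooling schedule visits a $\delta$-optimal point by time $(ad)^C$ with probability at least $1/2$, from a uniform starting point.*

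*Proof.* Assume (a). Put $\eta=\delta/(4D+4)$ and $k_0=\sup_{G\in\mathcal G}k_G(\eta)$. Delete a set $Z$ of at most $\eta d$ vertices, leaving components of at most $k_0$ vertices, and take the components as blocks. This division has size and width $(D+1)k_0$. Its loss is at most $(D+1)|Z|\le\delta d/4$. Theorems 3.1 and 3.2 give (b). A constant schedule shows that (b) implies (c).

Assume (c). Put $k(\delta)=\lceil3C\rceil+1$, and take $a=4d^2$. With $n=(ad)^C\le(4d)^{3C}$, we have $d/a+n(d/a)^{k(\delta)}\le1/4$. So Proposition 4.1 yields the following statement.

($*$) For every $\delta$, every $G\in\mathcal G$, and every spanning subgraph $H$ with degrees at most $\Delta$, some partition into sets of at most $k(\delta)$ vertices cuts at most $4\Delta\delta d$ edges of $H$.

Fix $0<\eta\le1$, and put $k_1=k(\eta/32)$ and $\Delta=\lceil4k_1/\eta\rceil$. Given $G\in\mathcal G$, let $H$ be a maximal spanning subgraph with degrees at most $\Delta$. Let $Z_1$ be the set of its vertices of degree $\Delta$. A partition into sets of at most $k_1$ vertices leaves at most $k_1d/2$ edges uncut. So ($*$) gives
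$$\Delta|Z_1|/2\le|E(H)|\le k_1d/2+\Delta\eta d/8 ,$$
and hence $|Z_1|\le\eta d/2$.

By maximality, every edge of $G-Z_1$ belongs to $H$. Apply ($*$) again with $\delta=\eta/(8\Delta)$, and delete $Z_1$ together with one end of each cut edge. At most $\eta d$ vertices are deleted. Therefore $k_G(\eta)\le k(\eta/(8\Delta))$, and this bound does not depend on $G$. □

We now determine the exponent for the homogeneous chain. Call a pair $(\beta,n)$ with $\beta\ge0$ *sufficient* for $(G,a,\delta)$ if $X_n$ is $\delta$-optimal with probability at least $1/2$, for every program on $G$ with $r=0$ and every starting point. Let $N(G,a,\delta)$ be the infimum of $n$ over sufficient pairs.

LEMMA 4.3. *If $\delta\le1/20$ and $(\beta,n)$ is sufficient, then $\beta\ge\log a/(125\delta)$.*

*Proof.* Let $f(\mathbf x)$ be $20\delta$ times the number of nonzero coordinates, and start uniformly. The initial law is at most the invariant measure $e^{20\beta\delta d}\rho_\beta$. So each point has probability at most $e^{20\beta\delta d}a^{-d}$ at time $n$.

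A $\delta$-optimal point has at most $d/20$ nonzero coordinates. By the entropy bound for binomial sums, there are at most $2^{0.29d}a^{d/20}\le a^{0.34d}$ such points. Hence $a^{-d/2}\le1/2\le e^{20\beta\delta d}a^{-0.66d}$, which gives the result. □

THEOREM 4.2. *For each $\Delta\ge1$ there are $c,C>0$ such that for every graph $G$ with degrees at most $\Delta$, every $\delta\le1/20$, and every $a\ge4d$,*
$$\tfrac14\,a^{c\,w_G(C\delta)/\delta}\le N(G,a,\delta)\le d\,a^{C\,w_G(c\delta)/\delta}.$$
*The upper bound holds for all $a\ge2$.*

*Proof.* For the upper bound, put $\eta=\delta/(2(\Delta+2)^2)$ and $w=w_G(\eta)$. Choose $Z_0$ with $|Z_0|\le\eta d$ and an ordering of $G-Z_0$ with all $|F_j|<w$. Mark the neighbors of $Z_0$. Cut the ordering into intervals, ending an interval as soon as it has $\lceil w/\eta\rceil$ vertices or $w$ marked vertices. There are at most $(\Delta+1)\eta d/w$ cuts.

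Let $Z$ be the union of $Z_0$ and the sets $F_j$ at the cuts, so $|Z|\le(\Delta+2)\eta d$. The intervals with $Z$ removed are mutually nonadjacent, and we take the nonempty ones as blocks. A block has at most $\Delta w$ neighbors in $Z_0$. Its other neighbors lie in the sets $F_j$ at the two ends of its interval.

This division has size $\lceil w/\eta\rceil+(\Delta+2)w$ and width $(\Delta+3)w$. Its loss is at most $(\Delta+1)|Z|\le\delta d/2$. Theorem 3.1 applies with $D=\Delta$.

For the lower bound, let $(\beta,n)$ be sufficient and put $W=w_G(4\Delta\delta)$. By Lemma 4.3 it is enough to prove
$$n\ge\tfrac14e^{\beta W/(16\Delta)}.\tag{4.1}$$

Suppose first that $W<2\Delta+2$. Take $f=\sum_v\phi(x_v)$, where $\phi(0)=1/2$, $\phi(1)=1$, and $\phi=0$ elsewhere. The origin is not $\delta$-optimal, and the chain leaves it at rate at most $e^{-\beta/2}$. So $n\ge e^{\beta/2}/2$, which implies (4.1).

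Now suppose $w=W-2\ge2\Delta$, and take $H=G$. Let $\mathcal F$ consist of the sets that can be reached from $\emptyset$ by adding or removing one vertex at a time, keeping $\partial\le w$ throughout. It contains the singletons.

We claim that $G[U]$ has pathwidth at most $w$ for $U\in\mathcal F$. The argument is that of [4]. Intersect a sequence leading to $U$ with $U$, and count boundaries in $G[U]$. This gives sets $\emptyset=Y_0,\dots,Y_t=U$ with $|Y_i\setminus Y_{i-1}|\le1$ and $\partial Y_i\le w$. Among such sequences of this length, minimize $\sum\partial Y_i$ and then $\sum|Y_i|$.

We have $\partial(Y_{i-1}\cup Y_i)\ge\partial Y_i$, since otherwise the union could replace $Y_i$. By submodularity, $\partial(Y_{i-1}\cap Y_i)\le\partial Y_{i-1}$. The intersection can thus replace $Y_{i-1}$, and minimality forces $Y_{i-1}\subset Y_i$. The sequence therefore defines an ordering of $U$ with $|F_j|\le\partial U_j\le w$, which proves the claim.

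Take any partition of $V$ into subsets of members of $\mathcal F$, and delete one end of each cut edge. What remains has pathwidth at most $W-2$. By the definition of $W$, more than $4\Delta\delta d$ edges were cut, so Lemma 4.1 applies.

Split the points with $U(\mathbf x)\in\mathcal F$ into $\Omega$, where $\partial U(\mathbf x)\le w-\Delta$, and the rest, $\Gamma$. On $\Gamma$ we have $f\ge w/(8\Delta)\ge W/(16\Delta)$. Lemma 4.2 gives $1/2\le1/4+ne^{-\beta W/(16\Delta)}$, which is (4.1). □

On grids, the restriction on $a$ can be removed.

THEOREM 4.3. *For each $p\ge1$ there are $c,C,\delta_0>0$ with the following property. Let $G$ be the grid $\{1,\dots,m\}^p$, so that $d=m^p$, and let $1/m\le\delta\le\delta_0$. Then for every $a\ge2$,*
$$d\,a^{c\delta^{-p}}\le N(G,a,\delta)\le d\,a^{C\delta^{-p}}.$$
*If $a\ge4d^2$, there is also an objective on $G$ for which every cooling schedule, from a uniform starting point, needs time at least $\frac14a^{c\delta^{-p}}$ to visit a $\delta$-optimal point with probability $1/2$.*

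*Proof.* For the upper bound, let $Z$ consist of the vertices with a coordinate divisible by $L=\lceil2p(2p+1)/\delta\rceil$. The components of $G-Z$ are boxes of side less than $L$. Ordering them lexicographically gives a division of size $O(L^p)$ and width $O(L^{p-1})$. Its loss is at most $(2p+1)pd/L\le\delta d/2$. Apply Theorem 3.1.

For the lower bounds, let $L$ be the largest even integer below $1/(2000\cdot2^pp\,\delta)$. Choose $\delta_0$ so that $L\ge16$. The grid contains at least $d/(2L)^p$ disjoint cubes of side $L$. Within one cube,
$$\partial U\ge2|U|/L\qquad\text{if }|U|\le L^p/2.\tag{4.2}$$
To see this, join each ordered pair of its vertices by correcting one coordinate at a time. A directed edge is used at most $L^{p+1}/4$ times, so $|U|(L^p-|U|)\le\partial U\cdot L^{p+1}/4$.

Give each cube $I$ the term $f_I=(\partial U-|U|/L)/(4p)$, where now $U$ is the set of its nonzero coordinates and $\partial$ is counted in $I$. Let $f=\sum_If_I$. The minimum of $f_I$ is $-L^{p-1}/(4p)$. By (4.2), $f_I\ge0$ while $|U|\le L^p/2$, and $f_I\ge L^{p-1}/(8p)$ when the cube is exactly half full.

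Let $(\beta,n)$ be sufficient, and start at the origin. Each cube runs its own Metropolis chain, with $nL^p/d$ expected steps by time $n$. After any given number of these steps, it is in state $\mathbf z$ with probability at most $e^{-\beta f_I(\mathbf z)}$. Lemma 4.3 gives $\beta L^{p-1}/(8p)\ge2L^p\log a$. The probability that a given cube has been half full by time $n$ is therefore at most
$$\pi=(n/d)\,L^p\,a^{-L^p}.$$

If at least half of the cubes have never been half full, then $f-f_{\min}\ge d/(2^{p+3}pL)>\delta d$. Markov's inequality now gives $1/2\le2\pi$. Thus $n\ge d\,a^{L^p}/(4L^p)\ge d\,a^{L^p/2}$.

For the last assertion, (4.2) shows that a partition into sets of at most $L^p/2$ vertices cuts at least $L^{p-1}$ edges in each cube. In all it cuts at least $d/(2^pL)>8p\delta d$ edges. Proposition 4.1 with $\Delta=2p$ bounds the probability of success by $1/8+na^{-L^p/4}$. □

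In other words, fix $a$, take a large grid, and allow $t$ steps per variable at the best fixed temperature. The worst-case error per variable is then of order $(\log t)^{-1/p}$. Huse and Fisher [17] argued on physical grounds that residual energies in disordered systems decay as inverse powers of $\log t$.

## 5. Conclusions.

For the programs considered here, the worst-case time to a given additive accuracy is controlled by how close the graph is to a union of small or narrow pieces. It can be far shorter than the mixing time. Cooling does not enlarge the family of graph classes on which polynomial time suffices. On grids with $a\ge4d^2$, it does not change the order of the exponent either. The upper bounds also answer the question in [9] about nonreversible algorithms, for kernels that satisfy (2.1).

The results have limits. The accuracy is additive, and general equality constraints are not treated. The necessity of hyperfiniteness uses a range $a$ that grows polynomially with $d$. For fixed $a$, Theorem 3.1 gives polynomial time even with divisions of size $O(\log d)$. The lower bounds do not cover schedules that reheat or that react to the trajectory, and it remains open whether such schedules succeed on some class that is not hyperfinite.

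## REFERENCES

[1] N. Alon, P. Seymour, and R. Thomas, *A separator theorem for nonplanar graphs*, J. Amer. Math. Soc., 3 (1990), pp. 801–808.

[2] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[3] N. Berger, C. Kenyon, E. Mossel, and Y. Peres, *Glauber dynamics on trees and hyperbolic graphs*, Probab. Theory Related Fields, 131 (2005), pp. 311–340.

[4] D. Bienstock and P. Seymour, *Monotonicity in graph searching*, J. Algorithms, 12 (1991), pp. 239–245.

[5] H. L. Bodlaender, *A partial k-arboretum of graphs with bounded treewidth*, Theoret. Comput. Sci., 209 (1998), pp. 1–45.

[6] T. M. Chan and S. Har-Peled, *Approximation algorithms for maximum independent set of pseudo-disks*, Discrete Comput. Geom., 48 (2012), pp. 373–392.

[7] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein, *Time lower bounds for the Metropolis process and simulated annealing*, arXiv:2312.13554, 2023.

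[8] P. Diaconis and D. Stroock, *Geometric bounds for eigenvalues of Markov chains*, Ann. Appl. Probab., 1 (1991), pp. 36–61.

[9] I. H. Dinwoodie, *Stochastic simulation on integer constraint sets*, SIAM J. Optim., 9 (1998), pp. 53–61.

[10] B. Doerr, A. Rajabi, and C. Witt, *Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem*, Algorithmica, 86 (2024), pp. 64–89.

[11] G. Elek, *The combinatorial cost*, Enseign. Math., 53 (2007), pp. 225–235.

[12] G. N. Frederickson, *Fast algorithms for shortest paths in planar graphs, with applications*, SIAM J. Comput., 16 (1987), pp. 1004–1022.

[13] B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res., 13 (1988), pp. 311–329.

[14] Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang, *Understanding simulated annealing: From weak Poincaré inequalities to a discrete optimal transport framework*, arXiv:2605.05877, 2026.

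[15] R. Holley, *Free energy in a Markovian model of a lattice spin system*, Comm. Math. Phys., 23 (1971), pp. 87–99.

[16] R. Holley and D. Stroock, *Simulated annealing via Sobolev inequalities*, Comm. Math. Phys., 115 (1988), pp. 553–569.

[17] D. A. Huse and D. S. Fisher, *Residual energies after slow cooling of disordered systems*, Phys. Rev. Lett., 57 (1986), pp. 2203–2206.

[18] K. Jung, P. Kohli, and D. Shah, *Local rules for global MAP: When do they work?*, in Advances in Neural Information Processing Systems 22, 2009.

[19] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

[20] R. J. Lipton and R. E. Tarjan, *Applications of a planar separator theorem*, SIAM J. Comput., 9 (1980), pp. 615–627.

[21] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, *Locally stationary distributions: A framework for analyzing slow-mixing Markov chains*, in Proc. 65th IEEE Symposium on Foundations of Computer Science, 2024.

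[22] N. H. Mustafa and S. Ray, *Improved results on geometric hitting set problems*, Discrete Comput. Geom., 44 (2010), pp. 883–895.

[23] E. J. Neves and R. H. Schonmann, *Critical droplets and metastability for a Glauber dynamics at very low temperatures*, Comm. Math. Phys., 137 (1991), pp. 209–230.

[24] M. Romero, M. Wrochna, and S. Živný, *Pliability and approximating Max-CSPs*, J. ACM, 70 (2023).

[25] G. H. Sasaki and B. Hajek, *The time complexity of maximum matching by simulated annealing*, J. ACM, 35 (1988), pp. 387–403.

[26] L. E. Thomas, *Bound on the mass gap for finite volume stochastic Ising models at low temperature*, Comm. Math. Phys., 126 (1989), pp. 1–11.
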